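# Bootstrapping tail statistics along almost every sample path: sharp thresholds for the tail quantile process, Hill estimator, and high quantiles of heavy tailed distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Confidence intervals for high quantiles are recomputed as losses accumulate, so it matters whether the bootstrap eventually stays correct along the one data sequence that is observed. The full-sample bootstrap of tail statistics is known to be consistent in probability. We determine exactly when it is consistent almost surely. We assume independent observations, a regularly varying tail, and a smoothness condition implied by the usual second-order and bias conditions. If the number $k$ of upper order statistics is nondecreasing, the bootstrap of the intermediate order statistic, the Hill estimator, and the high quantile estimator is almost surely consistent if and only if $k/(\log\log n)^2\to\infty$. A series criterion covers irregular $k$ and every resample size $m\le n$ with $km/n\to\infty$. At the threshold we identify all limit points of the full-sample bootstrap distribution. They form a level set of an explicit rate function, which also governs a large deviation principle with speed $k^{1/2}$. For the weighted tail quantile process, with a negative second-order parameter, we obtain a different sharp criterion, which requires a power of $\log n$.

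*Keywords:* Almost sure consistency; Full-sample bootstrap; Hill estimator; Large deviations; Subsample bootstrap; Tail quantile process

## 1 Introduction

An insurer does not estimate a high quantile only once. The estimate and its confidence interval are updated as claims arrive, often for many portfolios at a time. If the intervals come from the bootstrap, three questions arise. (1) Does the bootstrap distribution eventually stay close to the correct distribution as the record grows? (2) How likely is a sample for which it is wrong? (3) What does it look like when it is wrong? This paper answers these questions for the standard statistics based on the $k$ largest of $n$ heavy-tailed observations.

The full-sample bootstrap fails for a mean in the domain of attraction of a non-normal stable law (Athreya 1987; Knight 1989), and for the maximum (Angus 1993). Taking smaller resamples is the usual remedy. It was studied for the tail index by Guillou (2000) and for intermediate order statistics by Geluk and de Haan (2002). Litvinova and Silvapulle (2018) showed that full-size resamples do work for the tail quantile process, the Hill estimator, and high quantiles, under the joint law of sample and resample. Litvinova and Silvapulle (2020) obtained conditional consistency, in probability, for moment-type estimators. De Haan and Zhou (2024) developed a bootstrap expansion of the tail quantile process. Results of this kind allow the bootstrap to go wrong infinitely often along every data sequence.

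Almost sure behaviour is understood for several other statistics. For the mean, almost sure consistency of the full-sample bootstrap requires a finite variance (Giné and Zinn 1989). It holds for central quantiles of smooth distributions (Singh 1981). For the maximum it holds with resamples of size $m=o(n/\log\log n)$ (Deheuvels *et al.* 1993). The Hill estimator itself is strongly consistent when $k/\log\log n\to\infty$ (Deheuvels *et al.* 1988), and one might expect the same condition to suffice for its bootstrap. To our knowledge, no necessary and sufficient condition has been given.

In this paper we show that the condition is different. First, for resamples of size $m\le n$, the probability of a fixed error decays exponentially in $(kn/m)^{1/2}$, and this leads to an exact criterion for almost sure consistency. For the full-sample bootstrap and nondecreasing $k$, the threshold is $(\log\log n)^2$. Second, we describe how the full-sample bootstrap fails at the threshold. There are exactly two mechanisms. A few very large observations contribute Poisson terms, as they do for the heavy-tailed mean. Also, the roughly $k^{1/2}$ spacings next to the threshold can be atypical, which distorts the normal limit. The two have probabilities of the same exponential order. Finally, we find the exact criterion for the weighted tail quantile process.

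The entropy functional that measures the second mechanism comes from the large deviation theory of Lynch and Sethuraman (1987). Deheuvels and Mason (1990) used it to describe the limit points of the ordinary tail quantile process when $k$ is of order $\log\log n$, and their result is the model for our Theorem 3. Our main device is a single entropy statistic, computed from blocks of spacings, that controls both mechanisms at once.

## 2 Notation and preliminaries

Let $X_1,X_2,\ldots$ be independent with distribution function $F$, and let $X_{1,n}\le\cdots\le X_{n,n}$ be the order statistics of the first $n$. To keep logarithms finite we replace $X_i$ by $\max(X_i,1)$, which does not alter the tail. Write $U(t)=F^{\leftarrow}(1-1/t)$, and let $[\cdot]$ denote the floor function. For sequences $k=k_n$ and $p=p_n$, put $d=k/(np)$. The Hill estimator and the estimator of $x_p=U(1/p)$ are

$$\hat\gamma=k^{-1}\sum_{i=0}^{k-1}\log\frac{X_{n-i,n}}{X_{n-k,n}},\qquad \hat x_p=X_{n-k,n}\,d^{\hat\gamma}.$$

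**Condition B:**

(B.1). $U$ is regularly varying with index $\gamma>0$, $k\to\infty$, $k/n\to0$, and $d\to\infty$.

(B.2). For each $M>1$, uniformly over $n/(Mk)\le t\le Mn/k$ and $|\log x|\le Mk^{-1/2}$,
$$\log U(tx)-\log U(t)-\gamma\log x=o(k^{-1/2}).$$

The requirement $d\to\infty$ matters only for $\hat x_p$. Condition (B.2) holds for every intermediate sequence $k$ if $tU'(t)/U(t)\to\gamma$. It also holds if $k^{1/2}A(n/k)=O(1)$ and $U$ satisfies the usual second-order condition

$$\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\gamma\log x}{A(t)}=\frac{x^\rho-1}{\rho}\qquad(x>0),\tag{1}$$

where $\rho\le0$ and $A(t)\to0$ has constant sign. Indeed, the convergence in (1) is locally uniform, the limit vanishes at $x=1$, and $|A|$ is regularly varying with index $\rho$ (de Haan and Ferreira 2006, section 2.3).

The next result is known; see Theorems 2.4.1 and 3.2.5 in de Haan and Ferreira (2006) and Theorem 1 in Peng and Qi (2006).

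**Theorem 1.** *Suppose that (B.1) and (1) hold and $k^{1/2}A(n/k)\to0$. Then $k^{1/2}\gamma^{-1}\log\{X_{n-k,n}/U(n/k)\}$ and $k^{1/2}(\hat\gamma-\gamma)/\gamma$ are asymptotically standard normal. If also $\rho<0$ and $\log d=o(k^{1/2})$, then so is $k^{1/2}(\gamma\log d)^{-1}\log(\hat x_p/x_p)$.*

Draw $m=m_n\le n$ observations with replacement from $X_1,\ldots,X_n$, and let $P^*$ denote probability given the sample. Put $\ell=[km/n]$. Let $\hat\gamma^*$ be the Hill estimator of the resample with $\ell$ in place of $k$, and let $\hat x_p^*=X^*_{m-\ell,m}d^{\hat\gamma^*}$. The full-sample bootstrap has $m=n$ and $\ell=k$. Define

$$S^*=\frac{\ell^{1/2}}{\gamma}\log\frac{X^*_{m-\ell,m}}{X_{n-k,n}},\qquad H^*=\frac{\ell^{1/2}}{\gamma}(\hat\gamma^*-\hat\gamma),$$

$$Q^*=\frac{\ell^{1/2}}{\gamma\log d}\log\frac{\hat x_p^*}{\hat x_p}=H^*+\frac{S^*}{\log d}.$$

Let $\mu_n$ be the conditional law of $(S^*,H^*)$. With $Y^*$ standing for any one of $S^*$, $H^*$ and $Q^*$, put

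$$\Delta_n=\sup_y|P^*(Y^*\le y)-\Phi(y)|,$$

where $\Phi$ is the standard normal distribution function. Under the conditions of Theorem 1, consistency of the bootstrap is the same as $\Delta_n\to0$.

## 3 Almost sure consistency of the bootstrap

Define

$$v=v_n=(kn/m)^{1/2},\qquad \nu_j=\min_{2^j\le n<2^{j+1}}v_n,\qquad \tau=\inf\Big\{t>0:\sum_je^{-t\nu_j}<\infty\Big\},$$

with $\inf\emptyset=\infty$. Then

$$\tau\le\limsup_{n\to\infty}\frac{\log\log n}{v_n},\quad\text{with equality if $v_n$ is nondecreasing.}\tag{2}$$

The first result needs no monotonicity of $k$ or $m$.

**Theorem 2.** *Suppose that Condition B holds, $m\le n$, and $\ell\to\infty$. The following hold for each of $S^*$, $H^*$ and $Q^*$.*

*(a) For every $\eta>0$ there is $t>0$ such that $P(\Delta_n>\eta)\le e^{-tv_n}$ for large $n$. For every $t>0$ there is $\eta>0$ such that $P(\Delta_n>\eta)\ge e^{-tv_n}$ for large $n$.*

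*(b) If $\tau=0$, then $\Delta_n\to0$ almost surely. If $\tau>0$, then $\limsup\Delta_n>0$ almost surely.*

**Corollary 1.** *Suppose that Condition B holds and $k$ is nondecreasing.*

*(a) For $m=n$, $\Delta_n\to0$ almost surely if and only if $k/(\log\log n)^2\to\infty$.*

*(b) There is a sequence $m\le n$ with $\ell\to\infty$ and $\Delta_n\to0$ almost surely if and only if $k/\log\log n\to\infty$.*

Between the two thresholds, a subsample bootstrap is almost surely consistent and the full-sample bootstrap is not.

Next we describe the failure. Let $\Psi$ be the set of nondecreasing functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. Let $\mathcal A$ be the set of summable sequences $a_1\ge a_2\ge\cdots\ge0$. Take independent variables $Z,Z'\sim N(0,1)$ and $\xi_1,\xi_2,\ldots\sim\text{Poisson}(1)$, and let $\mu_{\psi,a}$ be the law of

$$\Big(\psi(Z),\ \ Z'+Z-\psi(Z)+\sum_ia_i(\xi_i-1)\Big).$$

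Put $h(x)=x-1-\log x$, with $h(0)=\infty$. Define the *cost* of $(\psi,a)$ by

$$c(\psi,a)=J(\psi)+\sum_ia_i,\qquad J(\psi)=\int h\{\psi'(z)\}\,dz+\psi_s(\mathbb R),$$

where $\psi_s$ is the singular part of the measure $d\psi$. Let $\mathcal K_t=\{\mu_{\psi,a}:c(\psi,a)\le t\}$. The only member of $\mathcal K_0$ is the standard bivariate normal law. Spaces of laws carry the weak topology.

**Theorem 3.** *Suppose that Condition B holds and $m=n$.*

*(a) If $\tau<\infty$, then almost surely the sequence $(\mu_n)$ is relatively compact and its set of limit points is exactly $\mathcal K_\tau$.*

*(b) If $\tau=\infty$, then almost surely every $\mu_{\psi,a}$ with $\psi\in\Psi$ and $a\in\mathcal A$ is a limit point of $(\mu_n)$. In particular, every law on $\mathbb R$ having zero as a median is a limit point of the bootstrap distribution of $S^*$.*

For example, if $k\sim b(\log\log n)^2$, the set of limit points is $\mathcal K_{1/\sqrt b}$. The same sets give the exact exponential probability of each kind of failure, whatever the growth of $k$.

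**Theorem 4.** *Suppose that Condition B holds and $m=n$. Let $I(\mu)=\inf\{t:\mu\in\mathcal K_t\}$. Then $I$ has compact level sets and, for every closed set $\mathcal F$ and open set $\mathcal O$ of laws on $\mathbb R^2$,*

$$\limsup k^{-1/2}\log P(\mu_n\in\mathcal F)\le-\inf_{\mathcal F}I,\qquad \liminf k^{-1/2}\log P(\mu_n\in\mathcal O)\ge-\inf_{\mathcal O}I.$$

Finally, consider the weighted process in Theorem 5 of Litvinova and Silvapulle (2018). For $m=n$ and $\epsilon>0$, put

$$\beta_n^*(s)=s^{\gamma+1/2+\epsilon}\,k^{1/2}\,\frac{X^*_{n-[ks],n}-X_{n-[ks],n}}{\gamma U(n/k)}\qquad(0\le s\le1).$$

Let $W$ be a Wiener process, and let $\kappa_j=\min\{k_n:2^j\le n<2^{j+1}\}$.

**Theorem 5.** *Suppose that (B.1) holds, (1) holds with $\rho<0$, and $k^{1/2}A(n/k)=O(1)$. The event that the conditional law of $\beta_n^*$ converges weakly in $D[0,1]$ to the law of $s^{\epsilon-1/2}W(s)$ has probability one if*

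$$\sum_j\kappa_j^{-\epsilon/\gamma}<\infty,\tag{3}$$

*and probability zero otherwise.*

For $k\sim(\log n)^b$, condition (3) means $b>\gamma/\epsilon$. Thus the almost sure version of the weighted process approximation needs far more order statistics than the bootstrap of the Hill estimator does.

## 4 Application to confidence intervals

Let $m=n$ and $0<\alpha<1$. The percentile interval for $x_p$ runs from the $\alpha/2$ to the $1-\alpha/2$ conditional quantile of $\hat x_p^*$. Let $\Lambda_n$ be its length on the logarithmic scale divided by the normal-theory length $2z_\alpha\gamma k^{-1/2}\log d$, where $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

**Proposition 1.** *Suppose that Condition B holds and $m=n$. Almost surely, the following hold.*

*(a) If $\tau=0$, then $\Lambda_n\to1$.*

*(b) If $0<\tau<\infty$, then $1=\liminf\Lambda_n<\limsup\Lambda_n<\infty$.*

*(c) If $\tau=\infty$, then $\limsup\Lambda_n=\infty$.*

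At the threshold, therefore, the interval is infinitely often too long by a fixed factor, but asymptotically it is never too short. The limiting coverage probability is not affected, because $\Delta_n\to0$ in probability.

The next result concerns many portfolios and data-driven choices of $k$.

**Proposition 2.** *(a) Under the conditions of Theorem 2, take $D_n$ independent samples of size $n$ from $F$. The largest of their errors $\Delta_n$ tends to zero in probability if and only if $\log D_n=o(v_n)$. For sufficiency the samples may depend on each other arbitrarily.*

*(b) Let $m=n$, and suppose that Condition B holds for every sequence $k$ with $k_n'\le k_n\le k_n''$. Let $\hat k$ be any data-dependent integer in this range, held fixed during resampling. Then $\Delta_n$, computed with $\hat k$, tends to zero in probability. It does so almost surely if $k_n'/(\log\log n)^2\to\infty$.*

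For the full-sample bootstrap, the condition in (a) is $(\log D_n)^2=o(k)$. Part (b) shows that resampling with $\hat k$ held fixed makes no allowance for its selection. It does not assert correct coverage after selection.

## 5 Supplementary Materials

All proofs are in the Supplementary Materials, which follow the references.

---

# Supplementary Materials

## S1 Some known results and notation

We may take $X_i=U(e^{E_i})$, where $E_1,E_2,\ldots$ are independent standard exponential variables. For given $n$, order the first $n$ as $E_{(1)}>\cdots>E_{(n)}$, put $E_{(n+1)}=0$, and write $X_{(i)}=U(e^{E_{(i)}})=X_{n-i+1,n}$. By Rényi's representation, the spacings

$$e_i=i\{E_{(i)}-E_{(i+1)}\}\qquad(1\le i\le n)$$

are independent standard exponential variables. They are independent of the ranks of $E_1,\ldots,E_n$. Define

$$u_i=E_{(i)}-E_{(k+1)},\qquad \psi_n(z)=\ell^{1/2}u_{k+1-[zv]},\qquad \Omega_n=\{|E_{(k+1)}-\log(n/k)|\le1\}.$$

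The assumptions of Theorem 2 are in force throughout, and $K$ denotes a constant that may change from line to line. With $\pi=m/n$,

$$k^{1/2}\le v=o(k),\qquad \pi v=k/v\sim\ell^{1/2}.\tag{A.1}$$

In particular, $\psi_n$ is defined on any given bounded interval once $n$ is large.

Since $h(x)\ge(x^{1/2}-1)^2$ and $h\{(1-f)x\}\ge0$ for $f<1$, we have

$$x\le2+2h(x),\qquad|x-1|\le h(x)+2h(x)^{1/2},\qquad h(x)\ge fx+\log(1-f).\tag{A.2}$$

If $\bar e$ is the mean of $b$ independent standard exponential variables, Chernoff's bound gives

$$P\{b\,h(\bar e)>x\}\le2e^{-x}.\tag{A.3}$$

We use two further results. The total variation distance between Binomial$(m,q)$ and Poisson$(mq)$ is at most $q$ (Barbour and Hall 1984). If $\sum P(G_j)=\infty$, then (Kochen and Stone 1964)

$$P(G_j\text{ infinitely often})\ge\limsup_N\frac{\{\sum_{j\le N}P(G_j)\}^2}{\sum_{i,j\le N}P(G_i\cap G_j)}.$$

## S2 Preliminary lemmas

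Call $(\psi,a)$ *simple* if $a$ has finitely many nonzero terms and $\psi$ is continuous and piecewise linear, with finitely many pieces, positive slopes, and slope one outside a bounded interval.

**Lemma A.1.** *(a) $J(\psi)=\sup_f\{\int f\,d\psi+\int\log(1-f)\,dz\}$, where the supremum is over continuous $f<1$ with compact support.*

*(b) For $t<\infty$, $\mathcal K_t$ is compact and equals $\bigcap_{s>t}\mathcal K_s$.*

*(c) For every $(\psi,a)$ there are simple pairs $(\psi^q,a^q)$, $q\ge2$, with $\mu_{\psi^q,a^q}\to\mu_{\psi,a}$ and $c(\psi^q,a^q)\le(1-1/q)c(\psi,a)$.*

*Proof.* (a) By (A.2), the supremum is at most $J(\psi)$. Conversely, fix $M>1$. On $[-M,M]$, let $f$ equal $1-1/M$ on a Lebesgue null set carrying $\psi_s$, and equal $1-1/\psi'$ truncated to $[1-M,1-1/M]$ elsewhere. Let $f=0$ outside $[-M,M]$. As $M\to\infty$, the expression in braces increases to $J(\psi)$. Each such $f$ is a limit in $L^1(d\psi+dz)$ of continuous compactly supported functions with values in $[1-M,1-1/M]$.

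(b) Take a sequence of pairs whose costs have limit superior at most $t$. By (A.2), $|\psi(z)|\le2|z|+2c(\psi,a)$. Also $a_i\le c(\psi,a)/i$. Along a subsequence, therefore, the functions converge pointwise (Helly's theorem) and the sequences converge in the square-summable norm. The corresponding laws converge. By (a) and Fatou's lemma, the limit has cost at most $t$. Both assertions follow.

(c) Interpolate $\psi$ linearly between the points $i/q$, $|i|\le q^2$, and continue with slope one. Keep only the first $q$ terms of $a$. This does not increase the cost, by Jensen's inequality and the bound $h(x+y)\le h(x)+y$ for $y\ge0$. Now average this pair with (identity, $0$), using weights $1-1/q$ and $1/q$. The result is simple, and convexity gives the cost bound. Finally, $\psi^q\to\psi$ at continuity points, and $\sum_i(a_i^q-a_i)^2\to0$. □

We now introduce the entropy statistic. For $k\ge3$, let $r=\lceil\log k\rceil$. Let $\mathcal D$ consist of $0$, $k$, and those numbers $[(1+1/r)^i]$, $i\ge0$, that do not exceed $k$. Consecutive points $b<b'$ of $\mathcal D\cup(k-\mathcal D)\cup(k+\mathcal D)$ define *blocks* $B=\{b+1,\ldots,b'\}$, which partition $\{1,\ldots,2k\}$.

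There are $O(\log^2k)$ blocks. Consecutive points $b<b'$ of $\mathcal D$ satisfy $b'-b<1+(b+1)/r$, so

$$|B|<1+r^{-1}\min(i,|i-k|+1)\qquad(i\in B).\tag{A.4}$$

Let $\bar e_B$ be the mean of the spacings with indices in $B$, and put

$$c_B=|B|\,h(\bar e_B),\qquad C_k=\sum_Bc_B,\qquad C_k'=\sum_{B\subset[1,k]}c_B.$$

**Lemma A.2.** *Let $2k+1\le N$.*

*(a) For $0<\theta<1$ there is $K$ such that $P(C_k>x)\le\exp(K\log^2k-\theta x)$.*

*(b) For $\eta>0$ there is $K$ such that*
$$P\{|E_{(k+1)}-\log(n/k)|>\eta\text{ for some }n\in[N,2N)\}\le Ke^{-k/K}.$$

*(c) If a property of $(e_1,\ldots,e_{2k})$ has probability $q$, then the probability that it holds for some $n\in[N,2N)$ is at most $(2k+2)q$.*

*Proof.* (a) The $c_B$ are independent, and (A.3) gives $E\exp(\theta c_B)\le1+2\theta/(1-\theta)$. Apply Markov's inequality.

(b) Cover the range by a bounded number of integer intervals $[N',N'']$ with $N\le N'$ and $N''/N'\le e^{\eta/2}$. An upward deviation in such an interval forces more than $k$ of $E_1,\ldots,E_{N''}$ above $\log(N'/k)+\eta$. This binomial count has mean at most $ke^{-\eta/2}$. A downward deviation allows at most $k$ of $E_1,\ldots,E_{N'}$ above $\log(N''/k)-\eta$. This is impossible if that level is negative; otherwise the count has mean at least $ke^{\eta/2}$. Chernoff's bound applies in both cases.

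(c) If the property first holds at $n>N$, then $E_n$ is among the $2k+1$ largest of $E_1,\ldots,E_n$. This event has probability $(2k+1)/n$ and is independent of the spacings at time $n$. The total probability is therefore at most $q+q\sum_{N<n<2N}(2k+1)/n$. □

In view of (A.1), for each fixed $t>0$,

$$P(C_k>tv)\le e^{-\{t+o(1)\}v},\qquad v^{-1}\log P(\Omega_n^c)\to-\infty.\tag{A.5}$$

**Lemma A.3.** *If $\tau<\infty$, then almost surely $\limsup C_k/v\le\tau$ and $\Omega_n$ holds for all large $n$.*

*Proof.* Let $t>t'>\tau$, and choose $\theta<1$ with $\theta t>t'$. For $2^j\le n<2^{j+1}$ we have $v_n\ge\max(\nu_j,k_n^{1/2})$. By Lemma A.2(a) and (c), the probability that $C_k>t\max(\nu_j,k^{1/2})$ for some such $n$ and some $3\le k<2^{j-1}$ is at most

$$e^{-t'\nu_j}\sum_k(2k+2)\exp\{K\log^2k-(\theta t-t')k^{1/2}\}=O(e^{-t'\nu_j}).$$

This is summable in $j$. By Lemma A.2(b), the probability that $\Omega_n$ fails in the same range is at most $\sum_{k\ge\kappa_j}Ke^{-k/K}$. This is also summable, because $\kappa_j/\nu_j\to\infty$ and $\tau<\infty$. Apply the Borel–Cantelli lemma. □

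The next two lemmas concern a *nonrandom* sequence of samples, one for each $n$ in some infinite set.

**Lemma A.4.** *Suppose that $\limsup C_k/v\le t<\infty$.*

*(a) $u_{\lceil sk\rceil}\to-\log s$ for $0<s\le1$.*

*(b) There are $y_1\ge\cdots\ge y_k\ge0$ with $\sum y_i\le4C_k'$ and*
$$u_i\le4\{1+\log(2k/i)\}+y_i\qquad(i\le k).$$

*(c) Every subsequence has a further subsequence along which $\psi_n$ converges pointwise to some $\psi\in\Psi$ with $J(\psi)\le t$. If $m=n$, it can be chosen so that also $k^{-1/2}u_i\to a_i$ for each $i$, where $a\in\mathcal A$ and $c(\psi,a)\le t$.*

*Proof.* (a) By (A.2) and the Cauchy–Schwarz inequality,

$$\sum_B|B|\,|\bar e_B-1|\le C_k+2(2kC_k)^{1/2}=o(k).$$

All blocks have length $o(k)$. Hence the measures $k^{-1}\sum_{i\le2k}e_i\delta_{i/k}$ converge weakly to Lebesgue measure on $[0,2]$. Since $u_i=\sum_{l=i}^ke_l/l$, integrating $1/x$ over $[s,1]$ gives (a).

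(b) By (A.4), $\max B\le2\min B$. Summing over the blocks $B\subset[1,k]$ with $\max B\ge i$, and using (A.2), we obtain

$$u_i\le\sum_B\frac{2|B|}{\min B}+\sum_B\frac{2c_B}{\min B}.$$

The first sum is at most $4\sum_{i/2\le l\le k}l^{-1}\le4\{1+\log(2k/i)\}$. Call the second sum $y_i$. A block $B$ contributes to $\max B$ of the $y_i$, so $\sum y_i\le4C_k'$.

(c) The function $\psi_n$ jumps by $\ell^{1/2}e_i/i$ at $z_i=(k+1-i)/v$. By (A.1), this jump is $\{1+o(1)\}e_i/v$, uniformly for bounded $z_i$. The blocks meeting $\{i:|z_i|\le M\}$ have length $o(v)$ by (A.4), and their spacings sum to $O(v)$ by (A.2). Thus $\psi_n$ is bounded on compact sets, and Helly's theorem gives a subsequential limit $\psi\in\Psi$.

Let $f<1$ be continuous with compact support. On each block containing an $i$ with $z_i$ in the support, apply the last inequality in (A.2), evaluating $f$ at one such $z_i$. Uniform continuity gives, for the sum over these blocks,

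$$\liminf v^{-1}\sum c_B\ge\int f\,d\psi+\int\log(1-f)\,dz.\tag{A.6}$$

Hence $J(\psi)\le t$, by Lemma A.1(a).

Now let $m=n$, so that $v=k^{1/2}$. By (b), $\limsup u_i/v\le4t/i$. Along a further subsequence, $u_i/v\to a_i$ for every $i$, with $a_i\downarrow0$. Then $e_i/v\to b_i=i(a_i-a_{i+1})$, so $\liminf h(e_i)/v\ge b_i$. Each fixed $\{i\}$ is eventually a block, distinct from those in (A.6). Adding the contributions of finitely many of these blocks to (A.6), and taking suprema, gives $J(\psi)+\sum b_i\le t$. Finally, $\sum b_i=\sum a_i$. □

**Lemma A.5.** *Suppose that $\Omega_n$ holds, $C_k=O(v)$, and $\psi_n\to\psi\in\Psi$ on a dense set. Suppose also that either*

*(i) $m=n$ and $k^{-1/2}u_i\to a_i$ for every $i$; or*

*(ii) $C_k'=o(v)$, in which case put $a=0$.*

*Then $\mu_n\to\mu_{\psi,a}$.*

*Proof.* *Step 1: passing from the exponential sample to the data.* Put $x_i=\gamma^{-1}\log\{X_{(i)}/X_{(k+1)}\}$. The uniform convergence theorem for regularly varying functions, applied over successive intervals of logarithmic length one, gives

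$$|x_i-u_i|\le o(1)(1+u_i)\quad\text{uniformly in }i\le k.$$

So $x_{\lceil sk\rceil}\to-\log s$. For large $n$, Lemma A.4(b) gives

$$0\le x_i\le9\{1+\log(2k/i)\}+2y_i\qquad(i\le k).\tag{A.7}$$

Split an increment of logarithmic length $O(\ell^{-1/2})$ into $O\{(k/\ell)^{1/2}\}$ pieces of length at most $k^{-1/2}$. By (B.2) and $\Omega_n$, the total error in replacing $x_i$ by $u_i$ is then $o(\ell^{-1/2})$. Hence $\tilde\psi_n(z)=\ell^{1/2}x_{k+1-[zv]}$ also converges to $\psi$ on a dense set.

*Step 2: a representation.* Let $w_i$ be the number of times the observation of rank $i$ is drawn, and put $N(i)=w_1+\cdots+w_i$. Let $R=\min\{i:N(i)\ge\ell+1\}$ and $Z^*=(k+1-R)/v$. Then

$$S^*=\ell^{1/2}x_R=\tilde\psi_n(Z^*).$$

The sum of the $\ell$ largest resampled $x$-values differs from $\sum_{i\le k}w_ix_i$ by $|N(k)-\ell|$ terms, each lying between $0$ and $x_R$. Also $\ell\hat\gamma/\gamma=\pi\sum_{i\le k}x_i+O(1)$, by (A.7). Consequently

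$$|H^*-L^*+S^*|\le\frac{|N(k)-\ell|}{\ell}|S^*|+O(\ell^{-1/2}),\qquad L^*=\ell^{-1/2}\sum_{i\le k}(w_i-\pi)x_i.\tag{A.8}$$

Put $Z^\circ=\ell^{-1/2}\{N(k)-\pi k\}$, which is bounded in $P^*$-probability. For fixed $z$ and $i=k+1-\lceil zv\rceil$, the event $Z^*\ge z$ is the event $N(i)\ge\ell+1$. By (A.1), $N(i)-N(k)$ has mean $-z\ell^{1/2}+o(\ell^{1/2})$ and variance $O(\ell^{1/2})$. Thus

$$\ell^{-1/2}\{N(i)-\ell-1\}=Z^\circ-z+o_{P^*}(1).$$

Applying this on finite grids of values of $z$ shows that $Z^*-Z^\circ=o_{P^*}(1)$.

*Step 3: the limit of $(Z^\circ,L^*)$.* The count $N(k)$ is Binomial$(m,k/n)$ and, given $N(k)$, the vector $(w_1,\ldots,w_k)$ is multinomial with equal probabilities. At a total variation cost of $k/n$, we may therefore take $w_1,\ldots,w_k$ to be independent Poisson$(\pi)$.

Let $L_\delta^*$ be the part of $L^*$ with $i>\delta k$. These $x_i$ are bounded, and $\pi k\sim\ell\to\infty$. Expanding the Poisson characteristic function shows that $(Z^\circ,L_\delta^*)$ is asymptotically centred normal, with variances $1$ and $\int_\delta^1\log^2s\,ds$, and covariance $-\int_\delta^1\log s\,ds$. As $\delta\downarrow0$, this law tends to that of $(Z,Z+Z')$.

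In case (i), the first $q$ terms of $L^*$ converge to $\sum_{i\le q}a_i(\xi_i-1)$. They are independent of the remaining weights, and $w_1,\ldots,w_q$ contribute $o_{P^*}(1)$ to $Z^\circ$. Since $y_i\le Kk^{1/2}/i$, (A.7) bounds the variance of the terms with $q<i\le\delta k$ by

$$K\int_0^\delta\{1+\log(2/s)\}^2ds+K/q.$$

In case (ii), split each $x_i$ with $i\le\delta k$ into two nonnegative parts bounded by the two terms in (A.7). The first parts contribute a variance of at most $K\int_0^\delta\{1+\log(2/s)\}^2ds$. The second parts contribute an expected absolute value of at most $4\pi\ell^{-1/2}\sum y_i=O(C_k'/v)=o(1)$.

Letting $\delta\downarrow0$ and $q\to\infty$, we find in both cases that $(Z^*,L^*)$ converges in distribution to $(Z,\ Z+Z'+\sum a_i(\xi_i-1))$. By monotonicity, $\tilde\psi_n(z_n)\to\psi(z)$ whenever $z_n\to z$ and $\psi$ is continuous at $z$. The extended continuous mapping theorem and (A.8) complete the proof. □

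Since $J(\psi)=0$ only for the identity, Lemmas A.4 and A.5 show that, for any nonrandom sequence of samples,

$$\Omega_n\text{ holds and }C_k=o(v)\quad\Longrightarrow\quad\Delta_n\to0.\tag{A.9}$$

**Lemma A.6.** *Let $(\psi,a)$ be simple with cost $c$. Suppose either that $m=n$, or that $a=0$ and $\psi(z)=z$ for $z\ge0$. Then there are events $G_n$, determined by $E_{(1)},\ldots,E_{(2k+1)}$, such that $P(G_n)\ge e^{-\{c+o(1)\}v}$ and $\mu_n\to\mu_{\psi,a}$ uniformly on $G_n$.*

*Proof.* Put $b_i=i(a_i-a_{i+1})$, and let $\lambda_i$ be the right derivative of $\psi$ at $(k+1/2-i)/v$. Then $\lambda_i=1$ unless $|i-k|=O(v)$. Let $\tilde P$ make the spacings independent, with $e_i$ distributed as $b_iv$ plus an exponential variable of mean $\lambda_i$. For large $n$, no index has both $b_i\ne0$ and $\lambda_i\ne1$. Hence, $\tilde P$-almost surely,

$$\log\frac{d\tilde P}{dP}=v\sum_ib_i+\sum_i\{e_i(1-\lambda_i^{-1})-\log\lambda_i\}.$$

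Under $\tilde P$, this has mean $v\sum a_i+\sum h(\lambda_i)=\{c+o(1)\}v$ and variance $O(v)$. Two facts follow. Events with $\tilde P$-probability tending to one have $P$-probability at least $e^{-\{c+o(1)\}v}$. Events with $P$-probability at most $e^{-(c+1)v}$ have $\tilde P$-probability tending to zero.

By the second fact and (A.5), $\Omega_n\cap\{C_k\le(c+2)v\}$ has $\tilde P$-probability tending to one. The following convergences hold in $\tilde P$-probability.

- For every rational $z$, $\psi_n(z)\to\psi(z)$, by Chebyshev's inequality.
- In the first case of the lemma, $u_i/v\to a_i$ for every $i$, because $u_i-a_iv$ is nonnegative with mean $O(\log k)$.
- In the second case, $C_k'/v\to0$, because the law of $e_1,\ldots,e_k$ is unchanged.

Enumerate these countably many convergences. Let $G_n$ be the part of $\Omega_n\cap\{C_k\le(c+2)v\}$ on which the first $q_n$ of them hold to within $1/q_n$. If $q_n\to\infty$ slowly enough, then $\tilde P(G_n)\to1$ and $G_n$ depends only on the stated order statistics. The first fact gives the bound on $P(G_n)$. Lemma A.5 applies to every sequence of samples chosen from the $G_n$, which gives the uniform convergence. □

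**Lemma A.7.** *Let $G_n$ be determined by $E_{(1)},\ldots,E_{(2k+1)}$. If $P(G_n)\ge e^{-cv_n}$ for large $n$, where $0<c<\tau$, then almost surely $G_n$ occurs infinitely often.*

*Proof.* Choose $t\in(c,\tau)$. For infinitely many integers $x$, at least $e^{tx}$ indices $j$ satisfy $\nu_j\le x$. Otherwise $\sum e^{-t'\nu_j}$ would converge for every $t'>t$.

For a large such $x$, put $M=[e^{tx}/x^2]-1$. From these indices select $j_0<\cdots<j_M$ with gaps of at least $x^2$. Choose $n_l\in[2^{j_l},2^{j_l+1})$ with $v_{n_l}\le x$. For $1\le l\le M$,

$$k_{n_l}\le x^2,\qquad n_{l-1}/n_l\le2^{1-x^2},\qquad n_l\ge2^{x^2}.$$

Let $\tilde G_l$ be the event $G_{n_l}$ evaluated after replacing $E_1,\ldots,E_{n_{l-1}}$ by fresh independent copies, with new copies for each $l$. The events $\tilde G_1,\ldots,\tilde G_M$ are independent, and each has probability at least $e^{-cx}$.

The events $\tilde G_l$ and $G_{n_l}$ agree unless, in one of the two samples, one of the first $n_{l-1}$ variables is among the $2k_{n_l}+1$ largest. Therefore

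$$P(\text{no }G_n\text{ with }n\ge2^{x^2}\text{ occurs})\le\exp(-Me^{-cx})+4M(2x^2+1)2^{-x^2}.$$

The right side tends to zero along the chosen $x$. The left side is nondecreasing in $x$, so it is identically zero. □

## S3 Proofs of Theorems

### S3.1 Proof of Theorem 2 and Corollary 1

Fix $\eta>0$. There is $t>0$ such that $\Delta_n\le\eta$ on $\Omega_n\cap\{C_k\le2tv\}$ for all large $n$; otherwise a diagonal choice of samples would contradict (A.9). The upper bound in (a) now follows from (A.5). If $\tau=0$, then Lemma A.3 and (A.9) give $\Delta_n\to0$ almost surely.

For the converse statements, let $\psi$ have slope $\lambda>1$ on $[-1,0]$ and slope one elsewhere, and let $a=0$. The cost $h(\lambda)$ can be made arbitrarily small. Since $Z-\psi(Z)$ is nonnegative and not almost surely zero, both coordinates of $\mu_{\psi,0}$ have nonzero mean.

On the events $G_n$ of Lemma A.6, $Q^*$ has the same limit law as $H^*$. Hence there is $\eta>0$ such that $\Delta_n>\eta$ on $G_n$ for large $n$, for all three statistics. Taking $h(\lambda)<t$ gives the lower bound in (a). If $\tau>0$, taking $h(\lambda)<\tau$ and applying Lemma A.7 completes (b).

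To verify (2), note that $t>\limsup(\log\log n)/v_n$ implies $e^{-t\nu_j}\le j^{-1-\eta}$ for some $\eta>0$ and all large $j$. Conversely, if $v_n$ is nondecreasing and $\sum e^{-t\nu_j}<\infty$, then $je^{-t\nu_j}\to0$. This gives $\limsup(\log\log n)/v_n\le t$.

Corollary 1(a) follows from (2) with $v=k^{1/2}$. For (b), suppose first that $k/\log\log n\to\infty$. Choose integers $\ell\le k$ tending to infinity so slowly that $k/(\ell^{1/2}\log\log n)\to\infty$. With $m=\lceil\ell n/k\rceil$, (2) gives $\tau=0$. Conversely, every admissible $m$ has $v\le k$ for large $n$. The argument for (2), applied to the nondecreasing sequence $k$, then gives $\tau\ge\limsup(\log\log n)/k$. □

### S3.2 Proof of Theorems 3 and 4

Let $\tau<\infty$. By Lemmas A.3, A.4(c) and A.5, almost surely every subsequence of $(\mu_n)$ has a further subsequence converging to a member of $\mathcal K_\tau$. This settles the case $\tau=0$.

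If $0<\tau\le\infty$, Lemmas A.6 and A.7 show that the law of any simple pair with cost less than $\tau$ is almost surely a limit point. Apply this to a countable dense subset of these laws. The set of limit points is closed. By Lemma A.1(c), it therefore contains $\mathcal K_\tau$ if $\tau<\infty$, and every $\mu_{\psi,a}$ if $\tau=\infty$. A distribution function $G$ having zero as a median is that of $\psi(Z)$, where $\psi(z)=G^{\leftarrow}\{\Phi(z)\}$ for $z\ne0$ and $\psi(0)=0$. This proves Theorem 3.

By Lemma A.1(b), $\{I\le t\}=\mathcal K_t$ is compact. Let $\mathcal F$ be closed and $0<t<\inf_{\mathcal F}I$. For large $n$, we have $\mu_n\notin\mathcal F$ on $\Omega_n\cap\{C_k\le tv\}$; otherwise Lemmas A.4(c) and A.5 would produce a member of $\mathcal F\cap\mathcal K_t$. Now (A.5) gives the upper bound.

If $\mathcal O$ is open and $\mu\in\mathcal O$ has $I(\mu)<\infty$, then by Lemma A.1(c) the set $\mathcal O$ contains the law of a simple pair with cost at most $I(\mu)$. Lemma A.6 gives the lower bound. □

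### S3.3 Proof for the tail quantile process, Theorem 5

Since $\rho<0$, the ratio $U(t)/t^\gamma$ has a positive finite limit. Hence $P(X_1>x)$ is of exact order $x^{-1/\gamma}$. Also (B.2) holds. For each fixed $M>1$, (1) gives

$$|\log U(tx)-\log U(t)|\le\gamma|\log x|+Kk^{-1/2}\qquad(t\ge n/(Mk),\ |\log x|\le M).\tag{A.10}$$

*Divergence.* Choose $n_j\in[2^j,2^{j+1})$ with $k_{n_j}=\kappa_j$, and put $t_j=2^{j\gamma}\kappa_j^\epsilon$. Let $G_j'$ be the event that $X_i>2t_j$ for some $i\in(2^{j-1},2^j]$. Let $G_j\subset G_j'$ require in addition that all the other observations up to time $n_j$ be at most $t_j$.

The $G_j'$ are independent, and $P(G_j)\sim P(G_j')$ is of exact order $\kappa_j^{-\epsilon/\gamma}$. If (3) fails, the Kochen–Stone inequality shows that almost surely $G_j$ occurs infinitely often.

On $G_j$, the resample at time $n=n_j$ misses the maximum with conditional probability tending to $e^{-1}$. When it does, $|\beta_n^*\{1/(2k)\}|$ exceeds a fixed positive constant. This rules out convergence to a continuous process that vanishes at zero.

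*Convergence.* Suppose that (3) holds. Almost surely,

$$X_{(1)}=o(n^\gamma k^\epsilon),\qquad X_{(2)}=O(n^\gamma k^{\epsilon/2}),\qquad E_{(k+1)}-\log(n/k)\to0,\tag{A.11}$$

and, for large $n$,

$$\Big|\sum_{l=i}^{i'-1}(e_l-1)\Big|\le2(i'-i)^{1/2}\log k+\log^2k\qquad(1\le i<i'\le2k+1).\tag{A.12}$$

All four statements follow from the Borel–Cantelli lemma, because the relevant failure probability in $2^j\le n<2^{j+1}$ is $O(\kappa_j^{-\epsilon/\gamma})$. For the first, bound the probability that one of $2^{j+1}$ observations exceeds $\eta2^{j\gamma}\kappa_j^\epsilon$. For the second, bound the probability that two exceed $2^{j\gamma}\kappa_j^{\epsilon/2}$. For the third, sum Lemma A.2(b) over $k\ge\kappa_j$. For the fourth, (A.2) and (A.3) show that (A.12) fails for given $k$ and $n$ with probability at most $8k^2\exp(-\log^2k)$; apply Lemma A.2(c) and sum over $k\ge\kappa_j$.

Fix a data sequence with these properties. By (A.12) and summation by parts, $u_i=\log(k/i)+o(1)$ uniformly for $\log^5k<i\le k+1$. Uniformly in this range, and for $|i'-i|\le i/2$, we thus have

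$$X_{(i)}\sim U(n/k)(k/i)^\gamma,\tag{A.13}$$

$$E_{(i')}-E_{(i)}=\frac{1+O(|i-i'|/i)}{i}\Big\{i-i'+O\big(|i-i'|^{1/2}\log k+\log^2k\big)\Big\}.\tag{A.14}$$

The $i$th largest resampled value may be written as $X_{(R_i)}$, where $R_i=\lceil n\Gamma_i/\Gamma_{n+1}\rceil$ and the $\Gamma_i$ are partial sums of standard exponential variables independent of the data. Write $i=[ks]+1$. Three standard facts apply.

- By Donsker's theorem, the process $k^{-1/2}(i-R_i)$ converges weakly to $W(s)$.
- By Kolmogorov's inequality on dyadic ranges, $|R_i-i|\le O_{P^*}(1)\,i^{1/2}(k/i)^{\epsilon/2}$, uniformly for $i\le k+1$.
- By the strong law, $|R_i-i|\le i/2$ for all $q<i\le k+1$, with limiting probability arbitrarily close to one if the fixed integer $q\ge4$ is large.

Work on the last event. For every $s$,

$$|\beta_n^*(s)|\le Ki^{\gamma+1/2+\epsilon}k^{-\epsilon}n^{-\gamma}|X_{(R_i)}-X_{(i)}|.$$

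The last factor is at most $X_{(1)}$ for $i\le q$, and at most $X_{(2)}$ for $q<i\le\log^5k$. By (A.11), $\beta_n^*$ tends to zero uniformly on these two ranges.

For $i>\log^5k$, (A.14) gives $|E_{(R_i)}-E_{(i)}|\le K(|R_i-i|+i^{1/2})/i$. Together with (A.10) and (A.13), this yields

$$|\beta_n^*(s)|\le O_{P^*}(1)(i/k)^{\epsilon/2}$$

uniformly. Hence $\sup_{s\le\delta}|\beta_n^*(s)|\to0$ in $P^*$-probability as $n\to\infty$ and then $\delta\downarrow0$.

On $[\delta,1]$ we have $R_i-i=O_{P^*}(k^{1/2})$. There (A.13), (A.14) and (B.2) give, uniformly,

$$\beta_n^*(s)=s^{\epsilon-1/2}k^{-1/2}(i-R_i)+o_{P^*}(1).$$

Since $s^{\epsilon-1/2}W(s)\to0$ almost surely as $s\downarrow0$, the weak convergence follows. □

### S3.4 Proofs of the Propositions

*Proof of Proposition 1.* Along a subsequence on which $\mu_n\to\mu_{\psi,a}$, the conditional distribution function of $Q^*$ converges to

$$G(x)=E\,\Phi(x-Y),\qquad Y=Z-\psi(Z)+\sum a_i(\xi_i-1).$$

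This function is continuous and strictly increasing. Therefore $\Lambda_n$ converges to $\{G^{-1}(1-\alpha/2)-G^{-1}(\alpha/2)\}/(2z_\alpha)$.

The function $g(u)=\Phi\{\Phi^{-1}(u)+2z_\alpha\}$ is strictly concave. At $x=G^{-1}(\alpha/2)$, Jensen's inequality gives

$$G(x+2z_\alpha)=E\,g\{\Phi(x-Y)\}\le g(\alpha/2)=1-\alpha/2,$$

with strict inequality unless $Y$ is constant. So the limit of $\Lambda_n$ is at least one, and it equals one exactly when $Y$ is constant.

Parts (a) and (b) now follow from Theorem 3(a). For (b), take $\psi$ to be the identity, first with $a=0$ and then with $a=(\tau,0,0,\ldots)$. For (c), use Theorem 3(b) with $\psi(z)=\lambda z$ and $a=0$. The limit of $\Lambda_n$ is then $\{1+(\lambda-1)^2\}^{1/2}$, which is unbounded in $\lambda$. □

*Proof of Proposition 2.* (a) Sufficiency follows from Theorem 2(a) and a union bound. For necessity, suppose that $\log D_n\ge2tv_n$ along a subsequence, for some $t>0$, and take $\eta$ from the lower bound in Theorem 2(a). Along this subsequence, the probability that all errors are at most $\eta$ is at most $\exp(-D_ne^{-tv_n})$, which tends to zero.

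(b) Sum the bounds in Lemma A.2(a) and (b) over $k_n'\le k\le k_n''$. This shows that $\max_kC_k/k^{1/2}\to0$ in probability, and that with probability tending to one $\Omega_n$ holds for every $k$ in the range.

If $k_n'/(\log\log n)^2\to\infty$, then almost surely this maximum tends to zero and these events $\Omega_n$ all hold for large $n$. To see this, repeat the proof of Lemma A.3 with $\nu_j$ and $\kappa_j$ computed from $k'$; its sums already run over all $k$.

Finally, (A.9) applies to every nonrandom choice of samples and of values of $k$ in the range. This gives both conclusions. □
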